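# The Price of Rare Subgroups in Budget-Limited Dose-Finding Trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trial with a limited budget must decide whom to enroll while it is still learning whom the drug helps, and some subgroups are much rarer than others. We determine the order of the efficacy that such a trial must lose in the contextual constrained clinical trial (C3T) model, compared with an oracle that knows the dose-response curves. For a budget of $B$ patients and well-separated efficacies, the worst-case regret over populations is $B^{1/4}$, up to logarithmic factors. Earlier bounds either fix the population or are of square-root order, and the benchmarks behind them cannot give less. We propose C3T-Band, which attains the new rate and, with high probability, never gives an unsafe dose. The lower bound shows that a good trial may have to enroll many patients from a subgroup it already knows to be inferior. As a result, exact dynamic programming on upper confidence bounds has nearly the square of the optimal regret.

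## 1 INTRODUCTION

Early-phase trials that record both toxicity and efficacy have two duties: to learn about the drug and to treat their participants well. When subgroups respond differently and not everyone can be enrolled, recruitment becomes part of the design. Lee et al. (2020) formalized this as the C3T problem, in which $T$ patients arrive at random and at most $B$ are treated. One of their motivations was that some subgroups are under-represented. They measured treatment quality by the regret against an oracle that knows all efficacies and toxicities.

The existing theory says little about this regret when a subgroup is rare. The oracle solves a dynamic program, so analyses replace it by a linear program (LP) or by a prophet who sees all arrivals in advance. If a subgroup has about $\sqrt T$ members, the oracle itself can fall $\Omega(\sqrt T)$ short of both (Arlotto and Gurvich, 2019, Lemma 1). No argument based on these benchmarks can therefore beat $\sqrt T$ uniformly over populations.

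**Table 1: Regret with Separated Efficacies and $B$ Proportional to $T$**

| Study | Population | Regret |
|---|---|---|
| Wu et al. (2015) | fixed | $O(\log T)$, or $O(\sqrt T)$ at boundary budgets |
| Lee et al. (2020) | fixed | $O(\delta T+\sqrt T)$, with safety level $\delta$ |
| Vera et al. (2021) | fixed | $O(\log T)$ |
| Badanidiyuru et al. (2014) | arbitrary | $\tilde O(\sqrt T)$ |
| This paper | arbitrary | $\tilde\Theta(T^{1/4})$ |

In this paper, we compare directly with the oracle and show that the optimal regret is $\tilde\Theta(B^{1/4})$. We also find how it depends on prevalence. With $B$ proportional to $T$, a subgroup of prevalence $\pi$ at the margin of enrollment costs $\min\{\pi T,1/\pi\}^{1/2}$, up to logarithms.

The exponent has a simple source. Suppose that a rare subgroup ranks between two common ones. A place given to one of its patients is later taken from either a better or a worse responder, and nobody yet knows which. The right decision thus depends on *how much* worse the inferior subgroup is. Measuring this with $m$ patients loses about $m$ responses. We prove that the remaining error, of order $m^{-1/2}$, enters quadratically in about $\sqrt B$ contested decisions. The sum $m+\sqrt B/m$ is smallest at $m=B^{1/4}$.

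### 1.1 Related Works

Wu et al. (2015) studied contextual bandits with a budget and a skip action, and their LP rule underlies the algorithms of Lee et al. (2020). They named the effect of estimation errors on the dynamic program as an obstacle, and avoided it with a rule that needs only the ranking of the subgroups. Vera et al. (2021) obtained logarithmic regret, with constants that depend on the arrival distribution. These are the closest results. Our lower bound shows that their logarithmic rates cannot hold uniformly.

With known efficacies, recruitment is the multi-secretary problem. Its gap to the prophet is studied by Arlotto and Gurvich (2019), Besbes et al. (2025) and Zhang (2026). Our hard instances add an unknown efficacy to the three-point example that Arlotto and Gurvich credit to Kleinberg, and we use their budget-ratio rule in one step. Re-solving an LP infrequently and rounding its solution is an idea of Bumpensanti and Wang (2020).

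The recursion that we analyze is due to Derman et al. (1972). We apply to it a discrete form of the single-crossing comparison of Kolmogorov et al. (1937). Balancing a linear sampling cost against a quadratic loss is familiar from pricing (Broder and Rusmevichientong, 2012). Lattimore and Szepesvári (2017) exhibited a different failure of optimism in linear bandits.

## 2 CONTEXTUAL CONSTRAINED CLINICAL TRIAL (C3T) MODEL

In each of $T\ge2$ rounds, one patient arrives. The patient's subgroup $H(t)\in\{1,\dots,S\}$ is drawn independently with known probabilities $\pi_s>0$. The agent either skips the patient or gives one of $K$ doses, which uses one of $B$ units of budget, where $1\le B\le T$.

Dose $k$ in subgroup $s$ yields a binary efficacy outcome $X_t$ with mean $q_{s,k}$ and a binary toxicity outcome with mean $p_{s,k}$. Outcomes are independent across patients. Skipping gives $X_t=0$ and no observation. Toxicity follows the power model of O'Quigley et al. (1990), $p_{s,k}=\varphi_k^{a_s}$, with known $0<\varphi_1<\dots<\varphi_K<1$ and unknown $a_s>0$.

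A dose is *safe* if $p_{s,k}\le\zeta$. Equivalently, $p_{s,1}\le\zeta_k:=\zeta^{\log\varphi_1/\log\varphi_k}$. We assume that dose 1 is safe in every subgroup. The candidate set $\mathcal K_s$ consists of the safe doses with $q_{s,k}\ge\theta$, for a given $\theta\ge0$. The *value* of subgroup $s$ is $v_s=\max_{k\in\mathcal K_s}q_{s,k}$, or $0$ if $\mathcal K_s$ is empty.

## 3 C3T WITH RARE SUBGROUPS

### 3.1 Problem Formulation

As in the regret analysis of Lee et al. (2020), the oracle knows all parameters and gives each enrolled patient the best candidate dose. It does not see future arrivals. Let $V_\tau(b)$ be its optimal expected efficacy with $\tau$ rounds and budget $b$. The regret of a design is
$$R=V_T(B)-\mathbb E\sum_{t=1}^TX_t .$$

Near-ties among efficacies cause square-root regret even without a budget. To isolate the effect of the population, we exclude them.

**Assumption 1.** For some $\Delta\in(0,1]$:

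- $|q_{s,k}-\theta|\ge\Delta$ for all $s,k$, and $|p_{s,1}-\zeta_k|\ge\Delta$ for all $s$ and $k\ge2$;
- no $k\in\mathcal K_s$ has $q_{s,k}\in(v_s-\Delta,v_s)$;
- the nonzero values of different subgroups differ by at least $\Delta$.

Nothing is assumed about $\pi$, $B$ or $T$.

### 3.2 Pricing the Budget

Let $Q=v_{H(t)}$. Define the *price* $\lambda_\tau(b)=V_\tau(b)-V_\tau(b-1)$ for $b\ge1$, and set $\lambda_\tau(b)=2$ for $b\le0$. Then $V_0=0$ and
$$V_{\tau+1}(b)=V_\tau(b)+\mathbb E\,(Q-\lambda_\tau(b))_+ .\tag{1}$$
The oracle enrolls a patient when the value exceeds the price.

Let $b_t$ be a design's budget before round $t$, and let $Z_t$ indicate that a unit is spent. Telescoping (1) gives
$$V_T(B)-\mathbb E\sum_tZ_tv_{H(t)}=\mathbb E\sum_t\ell_t,\tag{2}$$
where $\ell_t=(A_t)_+-Z_tA_t\in[0,1]$ and $A_t=v_{H(t)}-\lambda_{T-t}(b_t)$. The *loss* $\ell_t$ is $|A_t|$ when the design disagrees with the oracle, and zero otherwise.

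### 3.3 C3T-Band

Fix a safety level $\delta\in(0,1)$ and a pilot size $m$. Put $L=\log(4SKT/\delta)$ and $\varepsilon=\sqrt{L/m}$.

Each subgroup first goes through a *pilot*. Its first $m$ patients receive dose 1, with observed toxicity rate $\bar p_s$. Dose 1 and all doses with $\bar p_s+\varepsilon\le\zeta_k$ are certified. Each further certified dose is then given to $m$ patients.

Among certified doses with observed efficacy at least $\theta$, let $\hat k_s$ be the best and let $\hat v_s$ be its observed efficacy. If there is none, set $\hat k_s=0$ and $\hat v_s=0$. To "enroll" a patient with $\hat k_s=0$ means to discard a unit of budget and treat nobody.

Algorithm 1 follows the LP rule for clear cases. It uses estimated prices only for subgroups inside a narrow band around the budget ratio. Below, $C_0$ is a large universal constant.

> **Algorithm 1: C3T-Band**
>
> Repeat the following *epoch* until time or budget runs out.
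>
> 1. With $\tau_0$ rounds and budget $b_0$ left, let $r=\min\{1,b_0/\tau_0\}$ and $\omega=r(1-r)$. Let $U$ be the total probability of the subgroups whose pilot is unfinished. Set $\kappa=4U+C_0\big(\sqrt{\omega L/\tau_0}+L/\tau_0\big)$.
> 2. List the unfinished subgroups first, then the others by decreasing $\hat v_s$. In this order, assign them consecutive intervals $[\alpha_s,\beta_s]\subset[0,1]$ of lengths $\pi_s$.
> 3. Compute prices $\tilde\lambda$ from (1), using the value $1$ for unfinished subgroups and $\hat v_s$ for the others.
> 4. Run $\lceil\tau_0/4\rceil$ rounds, stopping early if a pilot finishes. A patient from an unfinished subgroup joins its pilot. For any other $s=H(t)$, use dose $\hat k_s$ and decide as follows.
>    - If $\alpha_s<r-\kappa$ and $\beta_s\le r+\kappa$, enroll.
>    - If $\alpha_s\ge r-\kappa$ and $\beta_s>r+\kappa$, skip.
>    - If $\alpha_s<r-\kappa$ and $\beta_s>r+\kappa$, enroll with probability $(r-\alpha_s)/\pi_s$.
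>    - Otherwise $s$ is *contested*. Enroll if and only if $\hat v_s>\tilde\lambda_{T-t}(b_t)$.

### 3.4 Theoretical Analysis

Proofs are in the supplementary material. The safety guarantee does not need Assumption 1.

**Theorem 1.** *With probability at least $1-\delta$, C3T-Band gives no patient an unsafe dose.*

In particular, the average toxicity probability is then at most $\zeta$ in every subgroup. The regret is governed by
$$\nu=\min\Big\{\sqrt B,\ \sum_s\min\{\pi_sT,\,1/\pi_s\}\Big\}\ \ge 1.$$

**Theorem 2.** *There is a universal $C$ such that, under Assumption 1 and for any $m\ge400L/\Delta^2$, C3T-Band satisfies*
$$R\le CS\Big(Km\sqrt L+\frac{\nu L^{7/2}}{m\Delta}+L^{5/2}\Big).$$
*In particular, $m=\lceil L^{3/2}\sqrt\nu+400L/\Delta^2\rceil$ gives, for every $\pi$, $B$ and $T$,*
$$R\le C\,SK\Delta^{-2}L^{5/2}\sqrt\nu\le C\,SK\Delta^{-2}L^{5/2}B^{1/4}.$$

For the lower bound, take three subgroups, one safe dose, $\theta=1/8$ and $B\le T/2$. For $n>0$ and $\eta\in[0,1/8]$, let
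$$\pi_1=\frac{B-n/2}T,\qquad\pi_2=\frac nT,\qquad(v_1,v_2,v_3)=\Big(\frac34,\frac12,\frac14+\eta\Big).\tag{3}$$
Assumption 1 holds with $\Delta=1/8$, and only $\eta$ is unknown. Put $\nu_*=\min\{n,B/n\}$. For a given design, let $M$ be the expected number of subgroup-3 patients enrolled in rounds with $b_t\le T-t$, when $\eta=0$.

**Theorem 3.** *There are universal $c,\nu_0>0$ such that, if $\nu_*\ge\nu_0$, every design satisfies*
$$\sup_{\eta\in[0,1/8]}R\ \ge\ c\,\max\Big\{\sqrt{\nu_*},\ \frac{\nu_*}{1+M}\Big\}.$$

Taking $n=\sqrt B$ gives regret at least $cB^{1/4}$, which matches Theorem 2 up to logarithms. When $B/T$ is fixed, $\nu$ is of order $\nu_*$, so the two theorems match throughout the range of $n$.

**Corollary 1.** *Let a subgroup with $N$ observations and empirical efficacy $\bar q$ have upper confidence bound $\min\{1,\bar q+\sqrt{\log T/N}\}$. Suppose that a design never enrolls the subgroup with the strictly smallest bound while $b_t\le T-t$. Then its worst-case regret on (3) with $n=\sqrt B$ is $\Omega(\sqrt B/\log T)$.*

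This covers the design that solves (1) exactly in every round with upper confidence bounds as values, because prices are at least the smallest value when $b\le\tau$.

## 4 DISCUSSION

### 4.1 Research and Practice

In (3), subgroup 3 is known from the start to be the worst, and the oracle does not enroll it while $b_t\le T-t$. Yet for $n=\sqrt B$, regret $\tilde O(B^{1/4})$ requires $M=\tilde\Omega(B^{1/4})$. Studying patients who benefit least is thus necessary even if treatment is the only aim.

These patients also serve dose recommendation. A completed pilot selects an optimal dose whenever its empirical means are accurate to $\Delta/3$. By Hoeffding's inequality, this fails with probability at most $4Ke^{-2m\Delta^2/9}$.

### 4.2 Unknown Arrival Distribution

Like the algorithms of Lee et al. (2020), C3T-Band takes $\pi$ as an input. This cannot be avoided.

**Proposition 1.** *Take (3) with $\eta=0$, $n=\sqrt B$ and $B$ large. There is a second arrival distribution, within $O(\sqrt B/T)$ of the first, such that any design that is not told which one holds has regret $\Omega(\sqrt B)$ under one of them, even if it knows all efficacies.*

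## 5 CONCLUSION

We have shown that rare subgroups raise the regret of a budget-limited trial to order $B^{1/4}$, and that a safe design attains this order up to logarithms. The results are theoretical and assume unit costs, separated efficacies and the power model for toxicity. We have not determined the sharp logarithmic factors or the sharp dependence on $S$, $K$ and $\Delta$.

---

# Supplementary Material

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. We write $N_\tau(a)$ for a Binomial$(\tau,a)$ variable.

## A PRELIMINARIES

Let $Q$ take finitely many values in $[0,1]$, and let $G(z)=\mathbb P(Q>z)$. Subtracting (1) at $b$ and $b-1$ gives, for all integers $b$,
$$\lambda_{\tau+1}(b)=F(\lambda_\tau(b),\lambda_\tau(b-1)),\qquad F(x,y)=x+\int_x^yG(z)\,dz,\tag{4}$$
with $\lambda_0(b)=2\cdot\mathbb 1\{b\le0\}$.

The function $F$ is nondecreasing in each argument on $\mathbb R^2$, and $F(x,y)=\mathbb E\,\mathrm{med}(x,Q,y)$ for $x\le y$. Hence solutions of (4) that start ordered stay ordered. Also, $\lambda_\tau(b)$ is nonincreasing in $b$, vanishes for $b>\tau$, and satisfies
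$$\lambda_\tau(b)\le\lambda_{\tau+1}(b)\le\lambda_\tau(b-1).\tag{5}$$
If $G$ equals a constant $a$ on $(x,y)$, then (4) also has the solution
$$x+(y-x)\,\mathbb P(N_\tau(a)\ge b).\tag{6}$$

**Lemma 1.** *Let $\lambda'$ be the prices for another such variable $Q'$, coupled with $Q$.*

1. *For $z\in[0,2]$, we have $(\lambda_\tau(b)-z)_+\le2\mathbb P(N_\tau(G(z))\ge b)$ and $(z-\lambda_\tau(b))_+\le2\mathbb P(N_\tau(\mathbb P(Q\ge z))<b)$.*
2. *If $Q'\le Q+e$ with $e\ge0$, then $\lambda'\le\lambda+e$.*
3. *If $\mathbb P(Q'>Q)\le U$, then $\lambda'_\tau(b+j)\le\lambda_\tau(b)+2\mathbb P(N_\tau(U)>j)$ for all integers $j$.*

*Proof.* All three hold at $\tau=0$, and we use induction.

For part 1, let $x\le y$. Then $(\mathrm{med}(x,Q,y)-z)_+$ is at most $(x-z)_+$ when $Q\le z$, and at most $(y-z)_+$ otherwise. Jensen's inequality gives the binomial recursion. The second bound is symmetric.

Part 2 holds because the median is monotone and commutes with translations.

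For part 3, we may assume $\mathbb P(Q'>Q)=U$. Compare the medians that define $\lambda'_{\tau+1}(b+j)$ and $\lambda_{\tau+1}(b)$. On $\{Q'\le Q\}$, the first exceeds the second by at most $2\mathbb P(N_\tau(U)>j)$. On $\{Q'>Q\}$, the excess is at most $\lambda'_\tau(b+j-1)-\lambda_\tau(b)\le2\mathbb P(N_\tau(U)>j-1)$. Take expectations. ∎

The next lemma says that the price is the steepest solution of (4).

**Lemma 2.** *Let $w$ solve (4), with $w_0$ nonincreasing and in $[0,2]$. Let $I$ be an interval such that $w_\tau$ takes values both above and below $I$. If exactly $N$ indices have $w_\tau(b)\in I$, then at most $N+1$ indices have $\lambda_\tau(b)\in I$.*

*Proof.* Fix an integer $i$ and put $d_\tau(b)=\lambda_\tau(b)-w_\tau(b+i)$. We claim that no $b<b'$ has $d_\tau(b)<0<d_\tau(b')$. This is clear at $\tau=0$. By monotonicity of $F$, such a pair at time $\tau+1$ would make $d_\tau$ negative at $b-1$ or $b$, and positive at $b'-1$ or $b'$. That is again such a pair, so the claim follows by induction.

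There is an index $c$ with $w_\tau(c)$ above $I$ and $w_\tau(c+N+1)$ below $I$. If $\lambda_\tau(b)$ and $\lambda_\tau(b+N+1)$ were both in $I$, the shift $i=c-b$ would contradict the claim. ∎

On the other hand, consecutive prices are close.

**Lemma 3.** *Let $J\subset(0,1)$ be an open interval that contains no atom of $Q$ and no value of $\lambda_\tau$. If $G=a$ on $J$, then $|J|\sqrt{\tau a(1-a)}\le8$.*

*Proof.* For $z\in J$, define $\Psi_i(z)=\sum_{b\ge1}(\lambda_i(b)-z)_+$. The sequence $Y_b=\mathrm{med}(\lambda_i(b),Q,\lambda_i(b-1))$, $b\ge1$, is the sequence $\lambda_i(1),\lambda_i(2),\dots$ with $Q$ inserted. Since $\mathbb EY_b=\lambda_{i+1}(b)$,
$$\Psi_i(z)+\mathbb E(Q-z)_+-\Psi_{i+1}(z)=\sum_{b\ge1}\min\{\mathbb E(Y_b-z)_+,\ \mathbb E(z-Y_b)_+\}.$$

Apply Lemma 2 with $w$ a time shift of $\lambda$. For each $i<\tau$, at most one index has $\lambda_i(b)\in J$. So one open half of $J$ contains no value of $\lambda_i$. At its midpoint $z$, the term with $\lambda_i(b)<z<\lambda_i(b-1)$ is at least $a(1-a)|J|/4$. Summing over $i$ and over the two midpoints $z_1,z_2$,
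$$\sum_{z\in\{z_1,z_2\}}\big[\tau\mathbb E(Q-z)_+-\Psi_\tau(z)\big]\ge\tau a(1-a)|J|/4.$$

Now let $b$ be an integer median of $N_\tau(a)$. Enrolling every patient with $Q>z$ while a budget $b$ lasts shows that
$$\Psi_\tau(z)\ge V_\tau(b)-zb\ge\tau\mathbb E(Q-z)_+-\mathbb E|N_\tau(a)-b|.$$
The last expectation is at most $\sqrt{\tau a(1-a)}$. Combining the two bounds proves the lemma. ∎

The main estimate is that small errors in the values move an enrollment threshold only a little.

**Lemma 4.** *Let $|\hat Q-Q|\le\varepsilon\le\Delta/20$, and let $\hat\lambda$ be the prices for $\hat Q\in[0,1]$. Let $v\ge\Delta$ be an atom of $Q$ at distance at least $\Delta$ from the other atoms, with $\hat Q=\hat v$ on $\{Q=v\}$. Suppose that $\tau a(1-a)\le\bar\sigma^2$ for both $a=\mathbb P(Q>v)$ and $a=\mathbb P(Q\ge v)$. Then there is a positive integer $h\lesssim1+\varepsilon\bar\sigma/\Delta$ such that, for all $b$ and $|y|\le\Delta/4$,*
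$$\hat\lambda_\tau(b)\ge\hat v+y\ \Rightarrow\ \lambda_\tau(b-h)\ge v+y,\qquad \hat\lambda_\tau(b)\le\hat v+y\ \Rightarrow\ \lambda_\tau(b+h)\le v+y.$$

*Proof.* Put $u=\lambda-v$ and $\hat u=\hat\lambda-\hat v$. Lemma 1 gives $|\hat u-u|\le2\varepsilon$.

For $i\le\tau$ and either value of $a$, the number of $b$ with $|\mathbb P(N_i(a)\ge b)-1/2|\le2\varepsilon/\Delta$ is $\lesssim1+\varepsilon\bar\sigma/\Delta$. This follows from the Berry–Esseen theorem when the variance is large, and from Chebyshev's inequality otherwise. Apply Lemma 2 to the solutions (6) on $(v,v+\Delta)$ and $(v-\Delta,v)$. We obtain $h$ of the stated size with the following property.

$(\ast)$ For each $i\le\tau$, at most $h$ indices have $|u_i(b)-\Delta/2|\le2\varepsilon$, and at most $h$ have $|u_i(b)+\Delta/2|\le2\varepsilon$.

We claim that, for $i\le\tau$, whenever $u_i(b+h)\le\Delta/2$ and $u_i(b)\ge-\Delta/2$,
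$$\hat u_i(b+h)\le u_i(b)\qquad\text{and}\qquad u_i(b+h)\le\hat u_i(b).\tag{7}$$
This is immediate if $u_i(b)-u_i(b+h)\ge2\varepsilon$. That covers $i=0$, where the hypotheses force this difference to be $2$.

Otherwise, $(\ast)$ forces all of $u_i(b),\dots,u_i(b+h)$ into $[-\Delta/2,\Delta/2]$. Write $u',\hat u'$ for the sequences at time $i-1$. By (5), $u'(b)$ and $u'(b+h-1)$ lie in the same interval. So the induction hypothesis applies at both $b$ and $b-1$.

Let $F,\hat F$ be the maps in (4) for $Q-v$ and $\hat Q-\hat v$. They agree when both arguments lie in $(-\Delta+2\varepsilon,\Delta-2\varepsilon)$, because the two survival functions agree there. Hence
$$\hat u_i(b+h)\le\hat F(u'(b),\hat u'(b+h-1))=F(u'(b),\hat u'(b+h-1))\le u_i(b),$$
$$u_i(b+h)\le F(\hat u'(b),u'(b+h-1))=\hat F(\hat u'(b),u'(b+h-1))\le\hat u_i(b).$$
This proves (7).

If $\hat u_\tau(b)\ge y>u_\tau(b-h)$, then $y-2\varepsilon\le u_\tau(b)\le u_\tau(b-h)<y$, and (7) at $b-h$ gives a contradiction. The other implication follows in the same way from (7) at $b$. ∎

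Finally, weak feedback cannot concentrate the remaining budget.

**Lemma 5.** *Let $\Xi_i$ be a sum of $i$ adapted binary variables whose conditional means are within $\kappa$ of $r\in(0,1)$. With $\omega=r(1-r)$,*
$$\max_x\mathbb P(\Xi_i=x)\lesssim\frac1{\sqrt{\omega(i+1)}}+\frac\kappa\omega.$$

*Proof.* Let $g_i$ be the mass function of $N_i(r)$. It is unimodal and bounded by $c_i=C/\sqrt{\omega(i+1)}$, so
$$\sum_x|g_i(x-1)-g_i(x)|\le2c_i.\tag{8}$$
Let $P_i$ be the supremum of $\mathbb P(\Xi_i=x)$ over all $x$ and all such processes. Conditioning on the first step shows that $P_i$ is nonincreasing. Telescoping $\mathbb E\,g_{i-l}(x-\Xi_l)$ over $l$ and using (8),
$$P_i\le c_i+2\kappa\sum_{l<i}P_l\,c_{i-1-l}.$$
Since $\sum_{l<i}c_lc_{i-1-l}\lesssim1/\omega$, induction gives $P_i\le2c_i$ as long as $c_i\ge C'\kappa/\omega$, for a large constant $C'$. For all other $i$, monotonicity and $P_0\le c_0$ give $P_i\lesssim\kappa/\omega$. ∎

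## B PROOF OF THEOREM 1

Draw in advance $m$ pilot outcomes for every subgroup and dose, independently of the arrivals. Let $\mathcal G$ be the event that all their efficacy means, and the toxicity means at dose 1, are within $\varepsilon$ of the truth. By Hoeffding's inequality,
$$\mathbb P(\mathcal G^c)\le2S(K+1)e^{-2L}\le\delta/T^2.$$
On $\mathcal G$ every certified dose is safe, and no other dose is given. ∎

## C PROOF OF THEOREM 2

We may assume $m\le T$, since otherwise the bound is trivial. Condition on pilot outcomes in $\mathcal G$. They determine $\hat k_s$ and $\hat v_s$ for every $s$, whether or not its pilot is completed. Since $\varepsilon\le\Delta/20$, Assumption 1 implies the following: each $\hat k_s$ is optimal, $|\hat v_s-v_s|\le\varepsilon$, the estimates are correctly ordered, and $\hat v_s=0$ exactly when $v_s=0$. Nonzero values are at least $\Delta$.

Pilot doses and the event $\mathcal G^c$ cost at most $SKm+1$ in total. By (2), it remains to bound $\mathbb E\sum_t\ell_t$. Put $\gamma=T^{-2}$, and note that $2\gamma\le\Delta/4$.

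### C.1 Clear Decisions

Fix an epoch and condition on its start. If $b_0\ge\tau_0$, all prices encountered are zero and nothing is lost. If $\tau_0\le C_0L$, each round loses at most $C_0L/\tau_0$. So assume $0<r<1$ and $\tau_0>C_0L$.

For the analysis, continue the epoch's rule for all $\lceil\tau_0/4\rceil$ rounds, ignoring pilot completions and allowing a negative budget. This process agrees with the trial while the epoch lasts. Its conditional probability of enrollment always lies in $[r-\kappa,r+\kappa]$.

Freedman's (1975) inequality states that a martingale with increments bounded by 1 and predictable variance at most $W$ deviates by $x$ with probability at most $2\exp(-x^2/(2W+2x/3))$. We have $\kappa^2\tau_0\ge C_0^2\omega L$ and $\kappa\tau_0\ge C_0L$. So for large $C_0$ the following holds.

$(\dagger)$ A sum of at most $\tau_0$ adapted binary variables with conditional means within $3\kappa$ of $r$ differs from its compensator by $\kappa\tau_0/20$ or more with probability at most $\gamma$.

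After $i$ rounds of the epoch, write $b$ for the budget and $\tau=\tau_0-i-1\ge0.7\tau_0$. By $(\dagger)$, except with probability $\gamma$,
$$|b-r\tau|\le1+\kappa\tau_0/4+\kappa\tau_0/20\le\kappa\tau/2.\tag{9}$$
Assume (9), and let $s$ be finished and not contested.

- If it is enrolled, then $\mathbb P(Q>v_s)\le\alpha_s<r-\kappa$.
- If it is skipped, then $\mathbb P(Q\ge v_s)\ge\beta_s-U>r+3\kappa/4$.

In both cases, Lemma 1(1) and $(\dagger)$ bound the loss by $2\gamma$. Pilot patients add an expected loss of at most $U$ per round.

### C.2 Contested Decisions

The contested subgroups have total probability $\pi_{\rm c}\le2\kappa$.

**Case 1: $\sqrt{\omega L/\tau_0}\le12C_0(U+L/\tau_0)$.** Their expected loss per round is at most $2\kappa\lesssim U+L/\tau_0$.

**Case 2: otherwise.** Put $\sigma=\sqrt{\omega\tau_0}\le\sqrt B$. Then
$$\kappa\le2C_0\sigma\sqrt L/\tau_0\le\omega/6.\tag{10}$$
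Consequently $a(1-a)\asymp\omega$ whenever $|a-r|\le3\kappa$.

Let $\hat\lambda$ be the prices computed from all the $\hat v_s$, including those not yet observed. Set $j=\lceil2U\tau_0+2L\rceil\le\kappa\tau$. Chernoff's bound gives $\mathbb P(N_\tau(U)>j)\le\gamma$, so Lemma 1 yields
$$\hat\lambda_\tau(b)\le\tilde\lambda_\tau(b)\le\hat\lambda_\tau(b-j)+2\gamma.\tag{11}$$

We next show that, under (9),
$$\lambda_\tau(b-j)-\lambda_\tau(b)\lesssim(j+S)/\sigma.\tag{12}$$
The prices and the atoms of $Q$ split the interval between these two prices into at most $j+S$ open pieces. Consider a piece on which $G=a$. By Lemma 1(1), its length is at most
$$2\min\{\mathbb P(N_\tau(a)\ge b-j),\ \mathbb P(N_\tau(a)<b)\}.$$
If $|a-r|>3\kappa$, this is at most $2\gamma$ by $(\dagger)$ and monotonicity in $a$. Otherwise Lemma 3 bounds the length by $O(1/\sigma)$. This proves (12).

A contested subgroup with $v_s=0$ is skipped at no loss. If $v_s>0$, both $\mathbb P(Q>v_s)$ and $\mathbb P(Q\ge v_s)$ are within $2\kappa$ of $r$. So Lemma 4 applies with $h\lesssim1+\varepsilon\sigma/\Delta$. There are two possible mistakes.

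*Wrong enrollment.* By (11), $\hat\lambda_\tau(b)\le\hat v_s$. The loss is therefore at most $2\varepsilon$, and Lemma 4 gives $\lambda_\tau(b+h)\le v_s<\lambda_\tau(b)$. At most $h$ values of $b$ satisfy this.

*Wrong skip.* By (11), $\hat\lambda_\tau(b-j)\ge\hat v_s-2\gamma$. The loss equals
$$[\lambda_\tau(b-j)-\lambda_\tau(b)]+[v_s-\lambda_\tau(b-j)].$$
The first bracket is bounded in (12), and the second is at most $2\gamma+2\varepsilon$. By Lemma 4, the second exceeds $2\gamma$ only if $\lambda_\tau(b-j)<v_s-2\gamma\le\lambda_\tau(b-j-h)$. Again at most $h$ values of $b$ qualify.

Thus a contested patient loses at most
$$O((j+S)/\sigma)+2\varepsilon\,\mathbb 1\{b\in D_{s,\tau}\},$$
where $D_{s,\tau}$ has at most $2h$ elements and is fixed at the start of the epoch.

By (10), the first term contributes $\lesssim\sqrt L\,(U+(L+S)/\tau_0)$ per round in expectation. By Lemma 5 and (10), the second contributes, over the whole epoch,
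$$\lesssim\pi_{\rm c}\,\varepsilon h\sum_{i<\tau_0}\Big(\frac1{\sqrt{\omega(i+1)}}+\frac\kappa\omega\Big)\lesssim\pi_{\rm c}\tau_0\sqrt L\Big(\frac\varepsilon\sigma+\frac{\varepsilon^2}\Delta\Big).\tag{13}$$

We have $\pi_{\rm c}\tau_0\lesssim\sigma\sqrt L\le\sqrt{BL}$. Each contested subgroup also has $\pi_s\lesssim\sqrt{L/\tau_0}$, so $\pi_s\tau_0\lesssim\min\{\pi_sT,L/\pi_s\}$. Hence $\pi_{\rm c}\tau_0\lesssim L\nu$, and (13) is $\lesssim L+\nu L^{5/2}/(m\Delta)$.

### C.3 Total Bound

No loss occurs once the budget is exhausted. The expected sum of $U$ over the earlier rounds is the expected number of pilot patients, which is at most $SKm$. The sum of $1/\tau_0$ over rounds is $O(L)$, and there are $O(S+L)$ epochs. The terms in $\gamma$ are negligible. Therefore
$$R\lesssim SKm\sqrt L+(L+S)L^{3/2}+(S+L)\Big(L+\frac{\nu L^{5/2}}{m\Delta}\Big),$$
which gives the theorem. ∎

## D PROOF OF THEOREM 3

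Write $\mathbb P_\eta$ and $R_\eta$ for the law and regret under (3), and let $R=\sup_\eta R_\eta$. Put
$$\rho=B/T,\qquad\alpha=\pi_1,\qquad\beta=\pi_1+\pi_2,\qquad\sigma=\min\{\sqrt B,B/n\}\ge\nu_*.$$
Let $T_0=\lfloor c_0^2\sigma^2/\rho\rfloor<T$, with a small universal $c_0$ chosen in Step 3. We take $\nu_0$ large after all other constants. Then $\pi_2\le\rho/2$ and
$$\rho T_0\asymp\sigma^2,\qquad\pi_2T_0\asymp\nu_*,\qquad\pi_2^2T_0/\rho\le c_0^2.\tag{14}$$
Steps 1–4 assume that $R\le\sigma$ and that $\eta\sigma$ exceeds a large constant. Step 5 checks both.

**Step 1: a good design keeps its budget in a tube.** Work under $\mathbb P_0$ and let $\Phi_\tau(b)=\alpha\tau/4+b/2$. We first show that
$$\Phi_T(B)-V_T(B)\lesssim\sigma.\tag{15}$$

Let $d$ be the budget minus $\rho$ times the number of rounds left. Consider the rule that always enrolls subgroup 1, enrolls subgroup 2 when $d>0$, and never enrolls subgroup 3. Allow it to overdraw. Then $d$ starts at zero and has drift $-\pi_2/2$ when positive and $+\pi_2/2$ otherwise. Its increments have second moment at most $2\rho$, so $\mathbb Ed^2\le2B$ throughout.

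With $\chi=\pi_2/(12\rho)$, Taylor's theorem and $|\sinh x|\ge\cosh x-1$ show that the drift of $\cosh(\chi d)$ is at most $-(\chi\pi_2/4)(\cosh(\chi d)-2)$. Hence $\mathbb E\cosh(\chi d)\le2$, and $\mathbb E|d|\le24B/n$. So the final $d$ satisfies $\mathbb E|d|\lesssim\sigma$. The rule earns $\Phi_T(B)-\mathbb Ed/2$, and stopping at the budget loses at most $\mathbb E|d|$. This proves (15).

For every $z\ge0$ we have $V_\tau(b)\le\tau\mathbb E(Q-z)_++zb$. Taking $z=1/4,1/2,3/4$ gives
$$V_\tau(b)\le\Phi_\tau(b)-\tfrac14\operatorname{dist}(b,[\alpha\tau,\beta\tau]).$$
Under any design, the value collected so far plus $\Phi$ of the current state is a supermartingale. Optional stopping, (15) and $R\le\sigma$ now give, for $A\ge1$,
$$\mathbb P_0\big(\exists t:\ \operatorname{dist}(b_t,[\alpha(T-t),\beta(T-t)])>A\sigma\big)\lesssim1/A.\tag{16}$$
Call the region where this distance is at most $A\sigma$ the *$A$-tube*.

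**Step 2: information is costly in the tube.** Let $f^\eta_\tau(b)=(\lambda^\eta_\tau(b)-v_3)/(v_1-v_3)$ for $1\le b\le\tau$. Extend it by $1$ for $b\le0$ and by $0$ for $b>\tau$. Clipping the outer prices $2$ and $0$ to $[v_3,v_1]$ does not change the medians that define the inner prices. So $f^\eta$ solves (4) for the values $(1,y_\eta,0)$, where $y_\eta=(1/4-\eta)/(1/2-\eta)$.

Comparison with (6) gives
$$\tfrac12\mathbb P(N_\tau(\beta)\ge b)\le f^0_\tau(b)\le1-\tfrac12\mathbb P(N_\tau(\alpha)<b).$$
In the $A$-tube with $\tau=T-t\ge T_0/4$, we have $1\le b_t\le\tau$. By (14) and the Berry–Esseen theorem, both probabilities are bounded below there. So under $\mathbb P_0$, enrolling subgroup 3 or skipping subgroup 1 in such a round loses at least a constant $c(A)>0$.

**Step 3: the two oracles disagree on a window.** For $f=f^\eta$ and $g=\min\{f,y_\eta\}$, recursion (4) reads
$$f_{\tau+1}(b)=(1-\alpha)f_\tau(b)+\alpha f_\tau(b-1)+\pi_2[g_\tau(b-1)-g_\tau(b)].$$
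Let $e=1/2-y_\eta=\eta/(1-2\eta)\ge\eta$. As in Lemma 1(2), the two functions $g$ for $\eta$ and for $0$ differ by at most $e$. Unrolling the linear part and using (8), we get, for $\tau\le T_0$,
$$\|f^\eta_\tau-f^0_\tau\|_\infty\le C\pi_2e\sum_{i<T_0}(\rho(i+1))^{-1/2}\le2Cc_0e\le e/2,$$
by our choice of $c_0$. Hence $f^\eta_\tau-y_\eta\ge f^0_\tau-1/2+\eta/2$.

For $T_0/4\le\tau\le T_0/2$, define
$$W_\tau=\{b:\ \tfrac12-\tfrac{3\eta}8\le f^0_\tau(b)\le\tfrac12-\tfrac\eta8\},$$
and let $W_\tau$ be empty for other $\tau$. On $W_\tau$, skipping subgroup 2 loses at least $\eta/32$ under $\mathbb P_0$. Enrolling it loses at least $\eta/32$ under $\mathbb P_\eta$.

The corresponding interval of prices has length $\eta/8$ and contains no atom. Lemma 3 gives $|W_\tau|+1\gtrsim\eta\sigma$. So $W_\tau$ is an interval of at least $3w$ integers, for some integer $w\asymp\eta\sigma$. Let $W'_\tau$ consist of $w$ central ones.

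Moving the middle value to $0$ or $1$ shows that $\mathbb P(N_\tau(\alpha)\ge b)\le f^0_\tau(b)\le\mathbb P(N_\tau(\beta)\ge b)$. By Chebyshev's inequality and (14), $W_\tau$ lies within $O(\sigma)$ of $\rho\tau$.

**Step 4: the window cannot be avoided cheaply.** Let $t_0=T-T_0$. By (16) and (14), $|b_{t_0}-\rho T_0|\lesssim\sigma$ with $\mathbb P_0$-probability at least $1/2$. Condition on such a history.

Let $b^\circ_t$ start at $b_{t_0}$ and fall by one at each subgroup-1 arrival and each subgroup-2 enrollment. Its conditional step probabilities lie in $[\alpha,\beta]$. Let $\Gamma$ count the rounds with $b^\circ_t\in W'_{T-t}$.

Suppose first that the steps were independent Bernoulli$(\rho)$ variables. The local limit theorem would give $\mathbb E\Gamma\asymp T_0w/\sigma\asymp\eta T_0$, and
$$\mathbb E\Gamma^2\lesssim\mathbb E\Gamma\cdot\Big(1+\sum_{i=1}^{T_0}\frac w{\sqrt{\rho i}}\Big)\lesssim(\eta T_0)^2.$$
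By the Paley–Zygmund inequality, $\Gamma\ge c_1\eta T_0$ with probability at least some $c'>0$.

The Kullback–Leibler divergence from this independent law to the actual law of the steps is at most $C\pi_2^2T_0/\rho\le C$. By data processing, the same event has actual probability at least $\exp(-(C+\log2)/c')$. Thus there is a universal $p>0$ with
$$\mathbb P_0(\Gamma\ge c_1\eta T_0)\ge p.\tag{17}$$

**Step 5: change of measure.** Choose $A$ so that the probability in (16) is at most $p/8$. Let $t_*$ be the first round that is outside the $A$-tube or has $T-t<T_0/4$. Let $n_1$ count the subgroup-1 skips before $t_*$, and let $n_3$ count the subgroup-3 enrollments before $t_*$. Step 2 and (2) give
$$\mathbb E_0(n_1+n_3)\le C_2R,\qquad\mathbb E_0n_3\le M.$$

Put $\mu=1+\min\{M,C_2R\}$ and $\eta=c_3/\sqrt\mu$, for a small constant $c_3$. We claim that $R\gtrsim\nu_*/\mu$. This is clear if $R>c_4\eta\nu_*$, so suppose otherwise, for a small constant $c_4$. Then $R\le\sigma$, $\mu\lesssim\nu_*$ and $\eta\sigma\gtrsim\sqrt{\nu_*}$, as Steps 1–4 require.

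Markov's inequality gives $\mathbb P_0(n_1+n_3>w)\le p/8$ when $c_4$ is small. For $t_0\le t<t_*$ we have $|b_t-b_t^\circ|\le n_1+n_3$.

Let $\Lambda$ be the likelihood ratio $d\mathbb P_\eta/d\mathbb P_0$ of the history before round $t_*$. The divergence of this history is $\lesssim\eta^2\,\mathbb E_0n_3\le c_3^2$. By Pinsker's inequality, $\mathbb P_0(\Lambda<1/2)\le p/8$ when $c_3$ is small.

Combine these bounds with (17). With $\mathbb P_0$-probability at least $p/2$, we have $\Lambda\ge1/2$ and $b_t\in W_{T-t}$ in at least $c_1\eta T_0$ rounds before $t_*$.

Given the history, the design enrolls a subgroup-2 patient with the same probability under both laws. So (2) and Step 3 yield
$$R_0+R_\eta\ge\frac{\pi_2\eta}{32}\,\mathbb E_0\Big[\min\{1,\Lambda\}\sum_{t<t_*}\mathbb 1\{b_t\in W_{T-t}\}\Big]\gtrsim\eta^2\pi_2T_0\gtrsim\frac{\nu_*}\mu.\tag{18}$$
This proves the claim. It gives both $R\gtrsim\nu_*/(1+M)$ and $R(1+C_2R)\gtrsim\nu_*$. The latter implies $R\gtrsim\sqrt{\nu_*}$. ∎

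## E PROOFS OF COROLLARY 1 AND PROPOSITION 1

**Corollary 1.** Under $\mathbb P_0$, with probability at least $1-6/T$, every empirical mean of $N\le T$ observations is within $\sqrt{\log T/N}$ of the truth. On this event, subgroup 3 has the strictly smallest bound once it has more than $64\log T$ observations. So $M\le64\log T+7$, and Theorem 3 applies. ∎

**Proposition 1.** Here $\sigma=\nu_*=\sqrt B$ and $T_0\asymp T$. Define the second distribution by moving probability $C_3\sqrt B/T$ from subgroup 3 to subgroup 1. Use the windows $W_\tau$ of Step 3 with $\eta=1/8$.

Under the second distribution, the normalized price is at least $\mathbb P(N_\tau(\alpha+C_3\sqrt B/T)\ge b)$. For a large constant $C_3$, this is at least $3/4$ on $W_\tau$. So enrolling subgroup 2 there loses a constant under the second distribution, and skipping it loses a constant under the first.

The divergence between the two laws of the history is $O(1)$. Their likelihood ratio therefore exceeds a small constant with $\mathbb P_0$-probability at least $1-p/8$. Either $R_0\gtrsim\sqrt B$, or the argument leading to (18) applies and the two regrets sum to $\Omega(\pi_2T_0)=\Omega(\sqrt B)$. ∎
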